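# How Many Dimensions Does a Margin Need? Limits of Arbitrary Feature Reduction for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection keeps $n$ examples with margin $\gamma$ linearly separable in $O(\gamma^{-2}\log n)$ dimensions. A classifier needs only signs, so lower bounds for preserving distances leave open whether another feature map could do much better. We prove three lower bounds that hold for arbitrary nonlinear maps. First, for maps chosen without seeing the data, the optimal dimension is $(2+o(1))(\gamma^{-2}-1)\ln n$ whenever $n^{-o(1)}\le\gamma\le1-\Omega(1)$. Gaussian projection is thus optimal including its leading constant, even for data with one support vector. Second, if the map may depend on $n$ examples and on $n$ classifiers to be preserved, $\Omega(\gamma^{-2}\log n)$ dimensions are still necessary. Third, even if every classifier has margin $\gamma$ on every example, $2^{\Omega(1/\gamma)}$ dimensions can be necessary. Hence the sign-rank of a total sign matrix can be exponential in its margin complexity.

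## 1. Introduction

Randomized feature reduction replaces high-dimensional examples by short random summaries before a linear classifier is trained. Its basic guarantee is that $m=O(\gamma^{-2}\log n)$ random features keep $n$ examples of margin $\gamma$ separable (Arriaga & Vempala, 2006; Balcan et al., 2006). The same quantity governs the dual-sparse method of Yang et al. (2015). For the support vector machine (SVM), that method lowers the required margin by a fraction $\tau\asymp\|\mathbf w_*\|_2\sqrt{\log n/m}$, where $\mathbf w_*$ is the original solution and the examples have unit norm.

These guarantees come from the Johnson–Lindenstrauss (JL) lemma, which is optimal for preserving distances (Larsen & Nelson, 2017). Classification asks for much less. A feature map may be nonlinear, discontinuous and arbitrarily badly scaled, and a tiny margin after reduction is still enough for separability. This freedom can help: mapping $n$ orthonormal examples to the moment curve makes every set of $s$ of them separable from the rest in $2s$ dimensions, for every $n$. We therefore ask how many dimensions classification itself requires.

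**Contributions.** We study three settings, giving the reduction progressively more help.

- For maps chosen obliviously, we determine the optimal dimension with its leading constant (Theorem 1).
- For maps that see all examples and classifiers, we show that the order $\gamma^{-2}\log n$ remains optimal (Theorem 2).
- When every classifier has margin $\gamma$ on every example, we prove a lower bound exponential in $1/\gamma$ (Theorem 3). Almost the whole factor $\log n$ is then necessary already at margin $\Theta(1/\log\log n)$.

**Novelties.** The lower bounds of Kane et al. (2011) and Larsen & Nelson (2017) require distances to be preserved. So does the sharp constant of Burr et al. (2018), which concerns linear maps. Our bounds require only signs. For signs, the VC dimension gives $\Omega(\gamma^{-2})$, and Hatami et al. (2023) used the Borsuk–Ulam theorem to show that the dimension must grow with $n$ at constant margin; see also Chornomaz et al. (2025). We follow their idea of forcing two convex hulls to meet. Replacing Borsuk–Ulam by Gromov's waist theorem makes this happen for most classifiers, and leads to the product of the two bounds and to the constant.

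The third setting is the question of Linial et al. (2007): can the logarithm be removed for total sign matrices? Hatami et al. (2022) showed the limitations of the standard lower-bound methods. Göös et al. (2025) proved that the main candidate, $k$-Hamming distance, has sign-rank $2^{O(k)}$ regardless of the string length. To our knowledge, no lower bound superpolynomial in $1/\gamma$ was known for any total matrix. We obtain an exponential one, which also shows that their upper bound is optimal up to the constant in the exponent. We do not settle whether some function of $\gamma$ alone always suffices.

## 2. Preliminaries

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be examples with $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|_2\le1$ and $y_i\in\{\pm1\}$. They have *margin* $\gamma$ if $y_i\mathbf w^\top\mathbf x_i\ge\gamma$ for all $i$ and some unit vector $\mathbf w$. The hard-margin SVM minimizes $\|\mathbf w\|_2$ subject to $y_i\mathbf w^\top\mathbf x_i\ge1$. Reduced examples $\widehat{\mathbf x}_i\in\mathbb R^m$ are *separable* if $y_i(\mathbf u^\top\widehat{\mathbf x}_i+b)>0$ for all $i$ and some $\mathbf u,b$.

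An *oblivious reduction* is a random map $A:\mathbb R^d\to\mathbb R^m$, jointly measurable in its input and its randomness. Its law may depend on $d,n,\gamma$, but not on the sample. Let $m_*(n,\gamma)$ be the least $m$ such that, for every $d$, some oblivious reduction makes each sample of size $n$ and margin $\gamma$ separable with probability at least $1/2$.

Now let $\mathbf x_1,\dots,\mathbf x_n$ and $\mathbf w_1,\dots,\mathbf w_n$ be unit vectors. A *$\gamma$-representation* in dimension $m$ consists of arbitrary vectors $\widehat{\mathbf x}_i,\mathbf u_j\in\mathbb R^m$ such that
$$(\mathbf u_j^\top\widehat{\mathbf x}_i)(\mathbf w_j^\top\mathbf x_i)>0\quad\text{whenever }|\mathbf w_j^\top\mathbf x_i|\ge\gamma .$$
The JL lemma gives one with $m=O(\gamma^{-2}\log n)$. The instance is *total* if $|\mathbf w_j^\top\mathbf x_i|\ge\gamma$ for all $i,j$. In that case the least $m$ is the *sign-rank* of the matrix of signs, and the *margin complexity* of that matrix is at most $1/\gamma$.

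We write $B(\mathbf w,R)$ for a closed Euclidean ball and $\overline\Phi$ for the standard normal tail. We use two known theorems.

**Fact 1** (Gaussian waist; Gromov, 2003; Klartag, 2017). *Let $1\le m\le d$ and let $f:\mathbb R^d\to\mathbb R^m$ be continuous. There is $\mathbf t\in\mathbb R^m$ such that, for all $r>0$, the standard Gaussian measure of $f^{-1}(\mathbf t)+B(0,r)$ in $\mathbb R^d$ is at least that of $B(0,r)$ in $\mathbb R^m$.*

**Fact 2** (radial isotropy; Tyler, 1987; Forster, 2002; Dümbgen & Tyler, 2005). *Let $\mathbf p$ be a nonzero random vector in $\mathbb R^D$ with $\Pr(\mathbf p\in V)<\dim(V)/D$ for every proper nonzero subspace $V$. There is an invertible matrix $T$ such that $\mathbf v=T\mathbf p/\|T\mathbf p\|_2$ satisfies $\mathbb E\,\mathbf v\mathbf v^\top=I/D$.*

## 3. Feature Reduction and its Limits

We begin with oblivious reductions. These include random projection, randomized Hadamard transforms, hashing, sampling, and all nonlinear random features.

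**Theorem 1.** *Fix $\gamma_0<1$, let $\gamma=\gamma(n)\le\gamma_0$, and let $n\to\infty$.*

*(i) If $\gamma\ge n^{-o(1)}$, then*
$$m_*(n,\gamma)=(2+o(1))\,\frac{1-\gamma^2}{\gamma^2}\,\ln n .$$

*(ii) If $\gamma\ge n^{-1/2+\eta}$ for a fixed $\eta>0$, then $m_*(n,\gamma)=\Theta(\gamma^{-2}\ln n)$.*

*Gaussian projection attains the upper bounds. The lower bounds hold even if the reduction need only handle samples whose hard-margin SVM has exactly one support vector.*

**Remark 1:** The proof is in Appendix A. For the hard-margin solution, $\|\mathbf w_*\|_2=1/\gamma$, so the parameter $\tau$ of Yang et al. (2015) drops below $1$ at $m\asymp\gamma^{-2}\log n$. By Theorem 1, no other operator can guarantee separability at a smaller order, and dual sparsity does not help. The theorem concerns separability of the reduced sample; it does not exclude other ways of estimating $\mathbf w_*$.

A map that sees one labelled sample can simply output the label. The data-dependent question therefore concerns many classifiers at once.

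**Theorem 2.** *Let $n$ be sufficiently large and $n^{-1/40}\le\gamma\le1/40$. There are $n$ unit examples and $n$ unit classifiers for which every $\gamma$-representation has dimension*
$$m\ge\frac{\ln n}{12000\,\gamma^2}.$$

**Remark 2:** The proof is in Appendix B. Consider any embedding of these vectors and the origin that preserves distances within $1\pm\gamma/10$. After a translation, it changes inner products by less than $\gamma$, so it is a $\gamma$-representation. In its range of $\gamma$, Theorem 2 therefore implies the theorem of Larsen & Nelson (2017), under a much weaker requirement on the embedding.

Our total instance is one-hot categorical data. There are $s$ fields with $N\ge2$ values each. For $a,b\in\mathbb Z_N^s$, classifier $b$ labels example $a$ positive exactly when $a_i=b_i$ for some $i$. Let $\mathbf e_a\in\{0,1\}^{sN}$ be the one-hot encoding of $a$, and put
$$\mathbf x_a=\frac{(\sqrt2\,\mathbf e_a,\,1)}{\sqrt{2s+1}},\qquad \mathbf w_b=\frac{(\sqrt2\,\mathbf e_b,\,-1)}{\sqrt{2s+1}} .$$
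If $a$ and $b$ agree in $j$ fields, then $\mathbf w_b^\top\mathbf x_a=(2j-1)/(2s+1)$. The instance is total with $\gamma=1/(2s+1)$.

**Theorem 3.** *Let $m\ge2$ and let $\widehat{\mathbf x}_a\in\mathbb R^m$, $a\in\mathbb Z_N^s$, be arbitrary. Suppose that for at least half of all $b$ there is $\mathbf u_b$ with $(\mathbf u_b^\top\widehat{\mathbf x}_a)(\mathbf w_b^\top\mathbf x_a)>0$ for every $a$. Then*
$$m>2^{s/2-1}\qquad\text{or}\qquad m\ln(32m^{3/2})\ge\ln N .$$

**Corollary 4.** *There are total instances with margin $\gamma\to0$ and sign-rank $2^{\Omega(1/\gamma)}$. For every large $n$, there is a total $n\times n$ instance with margin $\Omega(1/\log\log n)$ and sign-rank $\Omega(\log n/(\log\log n)^2)$.*

**Remark 3:** Both proofs are in Appendix C. Corollary 4 rules out every bound on sign-rank of the form $\gamma^{-C}(\log n)^{1-\epsilon}$.

**Remark 4:** The exponential order is correct for this instance. Regard the values as integers. The polynomial $\frac12-\prod_i(a_i-b_i)^2$ has the required sign and uses at most $3^s$ monomials in $a$. Moreover, a label is negative exactly when $\mathbf e_a$ and $\mathbf e_b$ are at Hamming distance $2s$. Together with Göös et al. (2025), this shows that $k$-Hamming distance on long strings has sign-rank $2^{\Theta(k)}$.

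## 4. Analysis

This section develops the geometric tools for Theorems 1 and 2.

### 4.1. Distant balls have overlapping images

The two balls in the next lemma have radius about $\sqrt m$, while their centers are about $2\sqrt d$ apart.

**Lemma 1.** *Let $1\le m\le d$ and $R=\sqrt m+4$, and let $c:\mathbb R^d\to\mathbb R^m$ be any function. There is a closed set $G$ of standard Gaussian measure at least $0.97$ such that, for every $\mathbf w\in G$,*
$$\operatorname{conv}c(B(\mathbf w,R))\ \cap\ \operatorname{conv}c(B(-\mathbf w,R))\neq\emptyset .$$

*Proof.* Take a locally finite continuous partition of unity $(\lambda_j)$, with $\lambda_j$ supported in a ball $B(\mathbf z_j,1)$. The function $\bar c=\sum_j\lambda_j\,c(\mathbf z_j)$ is continuous, and $\bar c(\mathbf z)\in\operatorname{conv}c(B(\mathbf z,1))$.

Apply Fact 1 to the odd function $f(\mathbf z)=\bar c(\mathbf z)-\bar c(-\mathbf z)$. By Gaussian concentration in $\mathbb R^m$, the closed set $U=f^{-1}(\mathbf t)+B(0,\sqrt m+3)$ has measure at least $1-e^{-9/2}$. Thus $G=U\cap(-U)$ has measure at least $0.97$.

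For $\mathbf w\in G$, there are $\mathbf z,\mathbf z'\in B(\mathbf w,\sqrt m+3)$ with $f(\mathbf z)=\mathbf t$ and $f(\mathbf z')=-\mathbf t$. Adding these equations gives
$$\tfrac12\big(\bar c(\mathbf z)+\bar c(\mathbf z')\big)=\tfrac12\big(\bar c(-\mathbf z)+\bar c(-\mathbf z')\big).$$
This point lies in both convex hulls. ∎

### 4.2. A point that a small sample surrounds

We will take $c(\mathbf z)$ to be a center of the image of a Gaussian cloud. The next lemma supplies a suitable center without any moment assumption. Its proof adapts the change of density and symmetrization used to embed subspaces of $L_1$ (Talagrand, 1990).

**Lemma 2.** *Let $\nu$ be an absolutely continuous distribution on $\mathbb R^m$. Put $D=m+1$ and $K=\lceil820D\ln(40D^2)\rceil$. There is a point $c(\nu)$ that lies in the convex hull of $K$ independent draws from $\nu$ with probability at least $1/2$.*

*Proof.* Let $\mathbf q\sim\nu$ and $\mathbf p=(1,\mathbf q)$. Every proper subspace contains $\mathbf p$ with probability zero. Fact 2 gives a unit vector $\mathbf v=T\mathbf p/\|T\mathbf p\|_2$ with $\mathbb E\,\mathbf v\mathbf v^\top=I/D$. Define $\|\mathbf a\|_*=\mathbb E|\mathbf a^\top\mathbf v|$. Since
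$$\|\mathbf a\|_2^2/D=\mathbb E(\mathbf a^\top\mathbf v)^2\le\|\mathbf a\|_2\|\mathbf a\|_*,$$
we have $\|\mathbf a\|_2\le D\|\mathbf a\|_*$.

Let $\mathbf v_1,\dots,\mathbf v_K$ correspond to the draws $\mathbf q_1,\dots,\mathbf q_K$. Write $t_-=\max(-t,0)$, and set
$$\Delta=\sup_{\|\mathbf a\|_*\le1}\Big(\mathbb E(\mathbf a^\top\mathbf v)_--\frac1K\sum_i(\mathbf a^\top\mathbf v_i)_-\Big)\ \ge0 .$$
Let $\boldsymbol\zeta=K^{-1}\sum_i\sigma_i\mathbf v_i$, with independent uniform signs $\sigma_i$. Symmetrization and the contraction inequality for the $1$-Lipschitz function $t_-$ (Ledoux & Talagrand, 1991) give
$$\mathbb E\Delta\le2\,\mathbb E\sup_{\|\mathbf a\|_*\le1}\mathbf a^\top\boldsymbol\zeta .$$

Take $\mathbf v$ independent of $\boldsymbol\zeta$ and put $Y=D\,\mathbf v^\top\boldsymbol\zeta$, so that $|Y|\le D$. For $\|\mathbf a\|_*\le1$, isotropy gives
$$\mathbf a^\top\boldsymbol\zeta=\mathbb E_{\mathbf v}[(\mathbf a^\top\mathbf v)Y]\le\tfrac1{20}+D^2\Pr{}_{\mathbf v}\big(|Y|>\tfrac1{20}\big).$$
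For fixed $\mathbf v$, the variable $Y$ is an average of $K$ independent centered variables, each bounded by $D$ and of variance $D$. Bernstein's inequality gives
$$\Pr\big(|Y|>\tfrac1{20}\big)\le2e^{-K/(820D)}\le\frac1{20D^2}.$$
Hence $\mathbb E\Delta\le1/5$, and $\Delta<1/2$ with probability at least $3/5$.

On this event, suppose $\|\mathbf a\|_*=1$ and $\mathbf a^\top\mathbf v_i\ge0$ for all $i$. Then $\mathbf a^\top\mathbb E\mathbf v=1-2\,\mathbb E(\mathbf a^\top\mathbf v)_->0$. By Farkas' lemma, $\mathbb E\mathbf v$ is a nonnegative combination of the $\mathbf v_i$. Applying $T^{-1}$ and dividing by the first coordinate shows that
$$c(\nu)=\frac{\mathbb E[\mathbf q/\|T\mathbf p\|_2]}{\mathbb E[1/\|T\mathbf p\|_2]}$$
is a convex combination of the $\mathbf q_i$. ∎

### 4.3. Two Gaussian clouds

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $1\le m\le d$, $\theta>0$, $r=\theta(\sqrt m+4)$ and $\ell=\ln(2m+2)$, and suppose*
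$$k\ge Cm\ell^2\exp\big(r^2/2+Cr\sqrt\ell\big).$$
*Draw $\mathbf w\sim\mathcal N(0,I_d)$. Then draw, independently, $k$ positive examples from $\mathcal N(\theta\mathbf w,I_d)$ and $k$ negative examples from $\mathcal N(-\theta\mathbf w,I_d)$. For every measurable $A:\mathbb R^d\to\mathbb R^m$, their images are separable with probability at most $1/5$.*

*Proof.* Add independent noise $\sigma\boldsymbol\xi$, with $\boldsymbol\xi\sim\mathcal N(0,I_m)$, to each image. Separability is an open condition. By Fatou's lemma, it therefore suffices to prove the bound for every $\sigma>0$.

Let $\nu_{\mathbf z}$ be the law of $A(\mathbf x)+\sigma\boldsymbol\xi$ for $\mathbf x\sim\mathcal N(\theta\mathbf z,I_d)$. Apply Lemma 1 to $c(\mathbf z)=c(\nu_{\mathbf z})$, and fix $\mathbf w\in G$. By Carathéodory's theorem, the two hulls in Lemma 1 already meet when we keep only $m+1$ suitable points $\mathbf z$ from each ball. These points do not depend on the examples.

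Put $\epsilon=1/(48(m+1))$. We claim that each of the $2m+2$ points $c(\mathbf z)$ lies in the convex hull of the images of its class, except with probability $3\epsilon$. If all of them do, the sample is not separable. The claim thus bounds the probability of separability by $0.03+1/8<1/5$.

To prove the claim, fix $\mathbf z\in B(\mathbf w,R)$; the negative class is symmetric. With $K$ from Lemma 2, set
$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad\kappa=\sqrt{2\ln(JK/\epsilon)},\qquad M=e^{r^2/2+r\kappa}.$$
Then $JK=O(m\ell^2)$ and $\kappa=O(\sqrt\ell)$, so $k\ge16MJK$ when $C$ is large enough.

Let $L$ be the density of $\mathcal N(\theta\mathbf z,I_d)$ with respect to $\mathcal N(\theta\mathbf w,I_d)$. Under the first of these laws, $\ln L\sim\mathcal N(\rho^2/2,\rho^2)$, where $\rho=\theta\|\mathbf z-\mathbf w\|_2\le r$. That law therefore gives the event $\{L>M\}$ probability at most $e^{-\kappa^2/2}=\epsilon/(JK)$.

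Extend the positive examples to an infinite independent sequence, and accept each with probability $(L/M)\mathbf 1\{L\le M\}$. The acceptance rate is at least $1/(2M)$. The accepted examples are independent draws from $\mathcal N(\theta\mathbf z,I_d)$ conditioned on $L\le M$. There are three sources of error.

1. Fewer than $JK$ of the first $k$ examples are accepted. By the Chernoff bound, this has probability at most $e^{-JK}\le\epsilon$.
2. The first $JK$ accepted examples differ in law from unconditioned draws. The total variation distance is at most $\epsilon$.
3. The hull of $JK$ draws from $\nu_{\mathbf z}$ misses $c(\mathbf z)$. By Lemma 2, this has probability at most $2^{-J}\le\epsilon$.

Adding these errors proves the claim. ∎

## 5. Conclusions

In the worst case, preserving the signs of margin classifiers takes as many dimensions, up to a constant factor, as preserving distances. Among oblivious maps, nonlinearity does not even improve the leading constant when $\gamma\ge n^{-o(1)}$. For total instances, removing the dependence on $n$ costs a number of dimensions at least exponential in $1/\gamma$. It remains open whether constant margin implies constant sign-rank for total matrices, and what the leading constant in Theorem 1 is when $\gamma$ is polynomially small.

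## References

- Alon, N. Problems and results in extremal combinatorics I. *Discrete Math.*, 2003.
- Arriaga, R. and Vempala, S. An algorithmic theory of learning: robust concepts and random projection. *Mach. Learn.*, 2006.
- Balcan, M.-F., Blum, A. and Vempala, S. Kernels as features: on kernels, margins, and low-dimensional mappings. *Mach. Learn.*, 2006.
- Boucheron, S., Bousquet, O. and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- Burr, M., Gao, S. and Knoll, F. Optimal bounds for Johnson–Lindenstrauss transformations. *JMLR*, 2018.
- Chornomaz, B., Moran, S. and Waknine, T. On reductions and representations of learning problems in Euclidean spaces. *STOC*, 2025.
- Dümbgen, L. and Tyler, D. On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.*, 2005.
- Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
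- Goodman, J. and Pollack, R. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.*, 1986.
- Göös, M., Harms, N., Imbach, V. and Sokolov, D. Sign-rank of $k$-Hamming distance is constant. *FOCS*, 2025.
- Gromov, M. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.
- Hatami, H., Hatami, P., Pires, W., Tao, R. and Zhao, R. Lower bound methods for sign-rank and their limitations. *RANDOM*, 2022.
- Hatami, H., Hosseini, K. and Meng, X. A Borsuk–Ulam lower bound for sign-rank and its applications. *STOC*, 2023.
- Kane, D., Meka, R. and Nelson, J. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.
- Klartag, B. Convex geometry and waist inequalities. *GAFA*, 2017.
- Larsen, K. G. and Nelson, J. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
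- Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. Complexity measures of sign matrices. *Combinatorica*, 2007.
- Talagrand, M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.
- Tyler, D. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.
- Yang, T., Zhang, L., Jin, R. and Zhu, S. Theory of dual-sparse regularized randomized reduction. *ICML*, 2015.

## A. Proof of Theorem 1

Put $\theta=\gamma/\sqrt{1-\gamma^2}$. Since $\gamma\le\gamma_0$, we have $\theta=O(1)$.

**Upper bound.** Let $A$ be a matrix with independent standard normal entries, and let the unit vector $\mathbf w$ witness the margin. Write $y_i\mathbf x_i=\gamma_i\mathbf w+\mathbf v_i$, where $\gamma_i\ge\gamma$, $\mathbf v_i\perp\mathbf w$ and $\|\mathbf v_i\|_2\le\sqrt{1-\gamma^2}$. The vector $\mathbf u=A\mathbf w$ is independent of each $A\mathbf v_i$, so
$$y_i\mathbf u^\top A\mathbf x_i=\gamma_i\|\mathbf u\|_2^2+\|\mathbf u\|_2\|\mathbf v_i\|_2Z_i,\qquad Z_i\sim\mathcal N(0,1).$$
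With probability $1-o(1)$, all $Z_i\ge-\sqrt{2\ln n}$, because $n\overline\Phi(\sqrt{2\ln n})\to0$. In that case $\mathbf u$ separates the sample if $\theta\|\mathbf u\|_2>\sqrt{2\ln n}$. Since $\|\mathbf u\|_2/\sqrt m\to1$ in probability,
$$m_*\le(2+o(1))\,\theta^{-2}\ln n. \tag{1}$$

**Lower bound.** Fix $n$ and $\gamma$, and let $m=m_*(n,\gamma)$. For $\theta'>\theta$, choose $\beta$ with $\beta\theta'>\gamma$ and $\beta\sqrt{1+\theta'^2}<1$. Fix labels $y_1,\dots,y_{n-1}$ with at least $k=\lfloor(n-1)/2\rfloor$ of each sign. For independent standard Gaussian vectors $\mathbf w,\mathbf g_i\in\mathbb R^d$, put $\bar{\mathbf w}=\mathbf w/\|\mathbf w\|_2$ and
$$\mathbf x_i=\frac\beta{\sqrt d}(y_i\theta'\mathbf w+\mathbf g_i)\quad(i<n),\qquad(\mathbf x_n,y_n)=(\gamma\bar{\mathbf w},1).$$

As $d\to\infty$, for each $i<n$ we have $\|\mathbf x_i\|_2\to\beta\sqrt{1+\theta'^2}<1$ and $y_i\bar{\mathbf w}^\top\mathbf x_i\to\beta\theta'>\gamma$ in probability. For large $d$, with probability at least $0.9$, the sample thus lies in the unit ball and has margin $\gamma$, with equality only at $\mathbf x_n$. The vector $\bar{\mathbf w}/\gamma$ is then the shortest vector satisfying the last SVM constraint, and it satisfies all others strictly. So $\mathbf x_n$ is the only support vector.

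A valid oblivious reduction makes this random sample separable with probability at least $0.45$. Some fixed value of its randomness does at least as well. Absorb the factor $\beta/\sqrt d$ into that map. The hypothesis on $k$ in Lemma 3, applied with $\theta'$, must then fail. Letting $\theta'\downarrow\theta$ gives
$$\ln(n/m)\le r^2/2+Cr\sqrt\ell+2\ln\ell+O(1),\qquad r=\theta(\sqrt m+4). \tag{2}$$

In case (i), (1) gives $m=n^{o(1)}$ and $\ell=o(\ln n)$. Then (2) forces $r\ge(1-o(1))\sqrt{2\ln n}$.

In case (ii), (1) gives $\ln(n/m)\ge(2\eta-o(1))\ln n$ and $\ell=O(\ln n)$. Then (2) forces $r=\Omega(\eta\sqrt{\ln n})$.

Since $r=\theta\sqrt m+O(1)$, both lower bounds follow. ∎

## B. Proof of Theorem 2

Set
$$h=\sqrt{\tfrac1{24}\ln n},\qquad d=\Big\lfloor\frac{h^2}{16\gamma^2}\Big\rfloor,\qquad m=\Big\lfloor\frac d{30}\Big\rfloor,\qquad n_0=\lceil\sqrt n\,\rceil .$$
For large $n$, we have $4\ln n\le d\le n^{1/20}\ln n$ and $R=\sqrt m+4\le\sqrt d/5$. Also $m+1\ge\ln n/(12000\gamma^2)$. It suffices to exclude dimension $m$, since smaller representations can be padded with zeros.

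**The examples.** Let $\mathcal X$ consist of $n_0$ independent standard Gaussian vectors in $\mathbb R^d$. With probability at least $1-n_0e^{-d/2}$, all have norm at most $2\sqrt d$. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), the following holds with probability at least $0.9$, for some $\Lambda=O(d\ln n)$: every halfspace of Gaussian measure $p$ contains between $n_0p/2-\Lambda$ and $2n_0p+\Lambda$ points of $\mathcal X$. Fix a set $\mathcal X$ with both properties.

Write $H(\mathbf z,t)=\{\mathbf x\in\mathcal X:\mathbf z^\top\mathbf x\ge t\sqrt d\}$. Suppose $\|\mathbf w\|_2\ge0.7\sqrt d$ and $\mathbf z\in B(\mathbf w,R)$. Then $\|\mathbf z\|_2\ge\sqrt d/2$ and $\|\mathbf z-\mathbf w\|_2\le\sqrt d/5$. Using $\overline\Phi(4h)\ge n^{-3/8}$ and $\overline\Phi(5h)\le n^{-1/2}$, we get
$$|H(\mathbf z,2h)|\ge\tfrac12n^{1/8}-\Lambda,\qquad|H(\mathbf z,2h)\setminus H(\mathbf w,h)|\le|H(\mathbf z-\mathbf w,h)|\le4+\Lambda .$$
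Since $m\Lambda\le n^{1/10+o(1)}$, it follows that
$$|H(\mathbf z,2h)\setminus H(\mathbf w,h)|<\frac{|H(\mathbf z,2h)|}{m+1}. \tag{3}$$

**One map.** Fix $A:\mathcal X\to\mathbb R^m$. Say that $\mathbf w$ *defeats* $A$ if $\|\mathbf w\|_2\le2\sqrt d$ and the convex hulls of $A(H(\mathbf w,h))$ and $A(H(-\mathbf w,h))$ meet.

By the centerpoint theorem, there is a point $c(\mathbf z)$ such that every closed halfspace containing it contains at least a $1/(m+1)$ fraction of the multiset $A(H(\mathbf z,2h))$. If that multiset is empty, put $c(\mathbf z)=0$. Whenever (3) holds, every such halfspace contains a point of $A(H(\mathbf w,h))$. Hence $c(\mathbf z)\in\operatorname{conv}A(H(\mathbf w,h))$.

Apply this to $\mathbf w$ and to $-\mathbf w$. By Lemma 1, every $\mathbf w\in G$ with $0.7\sqrt d\le\|\mathbf w\|_2\le2\sqrt d$ defeats $A$. A standard Gaussian vector therefore defeats $A$ with probability at least $1/2$.

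**All maps.** Consider maps $A$ whose values are in general position. The *order type* of $A$ lists the orientations of all $(m+1)$-tuples of its values. It determines all Radon partitions, and hence which $\mathbf w$ defeat $A$. There are at most $n_0^{m(m+1)n_0}=\exp(n^{0.6+o(1)})$ order types (Goodman & Pollack, 1986).

Draw $n$ independent standard Gaussian vectors $\mathbf w_j$. A given order type escapes all of them with probability at most $2^{-n}$. By a union bound, some choice defeats every order type.

Normalize the examples and the $\mathbf w_j$, and repeat examples until there are $n$. If $\|\mathbf w_j\|_2\le2\sqrt d$ and $\mathbf x\in H(\pm\mathbf w_j,h)$, then
$$\pm\frac{\mathbf w_j^\top\mathbf x}{\|\mathbf w_j\|_2\|\mathbf x\|_2}\ge\frac h{4\sqrt d}\ge\gamma .$$
A $\gamma$-representation in $\mathbb R^m$ would therefore strictly separate the images of $H(\mathbf w_j,h)$ and $H(-\mathbf w_j,h)$ for every such $j$. It would still do so after a small perturbation into general position. No $\mathbf w_j$ would defeat the perturbed map, a contradiction. ∎

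## C. Proof of Theorem 3 and Corollary 4

We first normalize the representation as in Forster (2002). A packing argument then shows that positive scores are typically almost zero. This exposes a large, nearly diagonal submatrix.

**Normalization.** If $N^s\le m$, the second alternative of the theorem holds, so assume $N^s>m$. All required inequalities are strict, so we may perturb the $\widehat{\mathbf x}_a$ until every $m$ of them are linearly independent. Apply Fact 2 to a uniformly random $\widehat{\mathbf x}_a$. Replace $\widehat{\mathbf x}_a$ and $\mathbf u_b$ by the unit vectors in the directions $T\widehat{\mathbf x}_a$ and $T^{-\top}\mathbf u_b$. This preserves signs. Set $\mathbf u_b=0$ for the classifiers that are not represented.

Let $F(a,b)=\mathbf u_b^\top\widehat{\mathbf x}_a\in[-1,1]$. For independent uniform $a$ and $b$, isotropy gives
$$\mathbb E F(a,b)^2\ge\frac1{2m}. \tag{4}$$
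For $I\subseteq[s]$, let $\mu_I$ be the average of $F(a,b)^2$ over the pairs that agree exactly on the fields in $I$. Put $\epsilon=4N^{-1/m}$.

**Positive scores are small.** We claim that
$$\mu_I\le\epsilon^2\qquad\text{for every }I\ne\emptyset. \tag{5}$$
Partition $\mathbb Z_N^s$ into the orbits $\{a+t\mathbf 1_I:t\in\mathbb Z_N\}$, each of size $N$. Let $r(a)$ be the minimum of $\|\widehat{\mathbf x}_a-\widehat{\mathbf x}_{a'}\|_2$ over the other members $a'$ of the orbit of $a$.

If $a$ and $b$ agree exactly on $I$, each such $a'$ disagrees with $b$ in every field. Thus $F(a',b)\le0\le F(a,b)$, which gives $0\le F(a,b)\le r(a)$.

Within one orbit, the open balls of radius $r(a)/2$ around the points $\widehat{\mathbf x}_a$ are disjoint and lie in $B(0,2)$. Comparing volumes gives $\sum_a r(a)^m\le4^m$ on each orbit. Since $m\ge2$, a uniform $a$ satisfies
$$\mathbb E\,r(a)^2\le\big(\mathbb E\,r(a)^m\big)^{2/m}\le\epsilon^2 .$$
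The first member of a uniform pair with agreement set $I$ is itself uniform, so (5) follows. The left side of (4) is a convex combination of the $\mu_I$. Therefore
$$\mu_\emptyset\ge\frac1{2m}-\epsilon^2. \tag{6}$$

**A nearly diagonal submatrix.** Choose $(p,q)$ uniformly among the pairs that disagree in every field. For $S\subseteq[s]$, let $a_S$ equal $p$ on $S$ and $q$ elsewhere. Let $b_S$ equal $q$ on $S$ and $p$ elsewhere. Then $(a_S,b_{S'})$ is uniform among the pairs with agreement set $S\triangle S'$.

The $2^s\times2^s$ matrix $M_{SS'}=F(a_S,b_{S'})$ has rank at most $m$, and its diagonal entries lie in $[-1,0]$. Let $Z$ and $Y$ be the sums of squares of its diagonal and off-diagonal entries, respectively. The trace bound for rank, as used by Alon (2003), gives
$$Z^2\le(\operatorname{tr}M)^2\le m\|M\|_F^2=m(Z+Y).$$
Hence $Z\le m+\sqrt{mY}$. Now $\mathbb EZ=2^s\mu_\emptyset$, and $\mathbb EY\le4^s\epsilon^2$ by (5). Taking expectations and using Jensen's inequality and (6), we obtain
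$$\frac1{2m}\le\frac m{2^s}+\sqrt m\,\epsilon+\epsilon^2 .$$

If $m\le2^{s/2-1}$, the first term on the right is at most $1/(4m)$. This forces $\epsilon\ge1/(8m^{3/2})$, that is, $N\le(32m^{3/2})^m$. Theorem 3 follows. ∎

**Proof of Corollary 4.** For fixed $s\ge4$ and sufficiently large $N$, Theorem 3 gives sign-rank greater than $2^{s/2-1}$, at margin $1/(2s+1)$. This proves the first statement.

For the second, take $s=2\lceil\log_2\ln n\rceil+2$ and $N=\lfloor n^{1/s}\rfloor$, and repeat examples and classifiers to reach size $n\times n$. The margin is $\Theta(1/\log\log n)$. By Theorem 3, either $m>\ln n$ or
$$m\ln(32m^{3/2})\ge\ln N=\Omega(\log n/\log\log n).$$
In both cases $m=\Omega(\log n/(\log\log n)^2)$. ∎
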